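# Escape Times of Constrained Stochastic Approximations: the Airy Correction to the Large Deviations Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\tau$ be the time at which the projected algorithm $X_{n+1}=\Pi_G(X_n+\epsilon b(X_n,\xi_{n+1}))$ leaves a neighborhood $D$ of a stable point $\theta$. Dupuis and Kushner showed that $\epsilon\log E\tau$ tends to a minimal action $S$. We study the next term. We assume that the noise is a finite Markov chain able to overcome the drift in $\bar D$, that $\theta$ is nondegenerate (it may lie on $\partial G$), and that $\partial G$ can be smoothly flattened near $\bar D$. Under a mild condition on $\partial D$, we prove that $\log E\tau=S/\epsilon+O(\epsilon^{-1/3})$. If each optimal escape path consists of finitely many nondegenerate arcs, then $\log E\tau=S/\epsilon+A\epsilon^{-1/3}+o(\epsilon^{-1/3})$. The constant $A$ is an explicit integral, involving the first zero of the Airy function, over the arcs that follow $\partial G$ without pressing on it. It can be positive even for projected gradient descent on a quadratic. In that case no Eyring–Kramers formula holds.

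## I. Introduction

Let $G\subset R^d$, $d\ge2$, be a compact convex set with nonempty interior, let $\Pi_G$ be the nearest point map, and let $\{\xi_n\}$ be a finite Markov chain. We study the algorithm

$$X_{n+1}=\Pi_G\big(X_n+\epsilon b(X_n,\xi_{n+1})\big).\tag{1.1}$$

On the time scale $t=n\epsilon$, the iterates follow the mean path

$$\dot x=\Pi_G(x,\bar b(x)),\tag{1.2}$$

where $\bar b$ is the averaged drift and $\Pi_G(x,\cdot)$ projects onto the tangent cone at $x$. Let $\theta$ be a stable point of (1.2), let $D$ be a neighborhood of it, and set $\tau=\epsilon\min\{n:X_n\notin D\}$. Dupuis and Kushner [1] proved that

$$\epsilon\log E\tau\to S,\tag{1.3}$$

where $S$ is the least action needed to reach $\partial D$. They proposed such limits as measures of the stability of constrained algorithms, and observed that the likeliest escape can run along $\partial G$.

The limit (1.3) leaves a factor $e^{o(1/\epsilon)}$ undetermined. Recent large deviations results for stochastic approximation [2], [3] also concern the leading term. For nondegenerate unconstrained diffusions, the factor is described by formulas of Eyring–Kramers type, and is a constant times a power of $\epsilon$ [4], [5]. The related vanishing viscosity error is $O(\epsilon|\log\epsilon|)$ for uniformly convex Hamiltonians without boundary [6], while the classical bound under a Neumann condition is $O(\sqrt\epsilon)$ [7].

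We show that a constraint can produce a factor larger than every power of $1/\epsilon$. Under conditions (A1)–(A4) below, with no hypothesis on the optimal paths,

$$\epsilon\log E\tau=S+O(\epsilon^{2/3}).\tag{1.4}$$

If the optimal paths are regular in the sense of Section II, then

$$\log E\tau=\frac S\epsilon+\frac{A+o(1)}{\epsilon^{1/3}},\qquad A=\inf_{\phi\ \rm optimal}\ a\int_{\rm creeping}\Big(\frac{\sigma^2\kappa^2}2\Big)^{1/3}dt.\tag{1.5}$$

Here $-a=-2.338\ldots$ is the largest zero of the Airy function $\mathrm{Ai}$, $\sigma^2$ is the normal variance of the tilted noise, and $\kappa$ is the multiplier of the state constraint.

The term arises because an optimal path can follow $\partial G$ in two ways. It *slides* if the tilted drift points out of $G$ and is cancelled by the projection. The iterates then stay within $O(\epsilon)$ of the boundary. It *creeps* if it uses the noise to hold itself at the boundary, where travel is cheapest. Every projection then wastes action, so the boundary acts as if it were absorbing. The iterates hover at height $\epsilon^{2/3}$, at the cost shown in (1.5).

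Airy terms of this kind go back to the creeping rays of diffraction theory [8], and occur in formal expansions for queueing models [9]. The closest rigorous results known to us concern the short time heat kernel around a convex obstacle [10], [11] and Brownian motion above a curved barrier [12]. In our setting the domain is convex, and the process is non-Gaussian and in general irreversible. The horizon is exponentially long, and creeping alternates with sliding. We need neither uniqueness of the optimal path nor a second order optimality condition. The block argument of Section V follows Mogulskii's method for small deviations [13].

Section II gives the assumptions, and Section III some basic estimates. Sections IV and V bound the probability of following a path from above and from below. Section VI proves (1.4) and (1.5). Section VII gives an example with $A>0$, so the exponent in (1.4) is sharp.

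## II. Assumptions and Definitions

The chain $\{\xi_n\}$ is irreducible and aperiodic, with transition matrix $(P_{ij})$, and each $b(\cdot,i)$ is smooth. Let $e^{H(p,x)}$ be the Perron eigenvalue of $(P_{ij}e^{p\cdot b(x,j)})$, and $h(p,x,\cdot)>0$ the normalized right eigenvector. Under the tilted kernel

$$P^{p,x}_{ij}=P_{ij}\,e^{p\cdot b(x,j)-H(p,x)}\,h(p,x,j)/h(p,x,i),\tag{2.1}$$

the stationary mean and asymptotic covariance of $b(x,\cdot)$ are $H_p$ and $H_{pp}$. In particular, $\bar b=H_p(0,\cdot)$.

Let $L(\cdot,x)$ be the Legendre transform of $H(\cdot,x)$. The *action* of an absolutely continuous path in $G$ is $\int L_G(\dot\phi,\phi)dt$, where
$$L_G(\beta,x)=\inf\{L(v,x):\Pi_G(x,v)=\beta\}.$$
Let $U(x)$ be the infimum of the actions of paths from $\theta$ to $x$, and let $S=\inf_{\partial D}U$.

Neighborhoods, and the boundary $\partial D$, are relative to $G$. The set $D\ne G$ is open and connected, $\theta\in D$ is asymptotically stable for (1.2), and $\bar D$ lies in its domain of attraction. We assume the following throughout.

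**(A1)** $H_{pp}(0,x)$ is positive definite on $G$. For $x\in\bar D$, $H(p,x)\to\infty$ as $|p|\to\infty$.

**(A2)** A smooth diffeomorphism maps a neighborhood of $\bar D$ onto a relatively open subset of $\{(z,y):z\in R^{d-1},\ y\ge0\}$. It takes inner normals to positive multiples of $e=(0,1)$.

**(A3)** Either $\theta$ is interior to $G$ and $\bar b_x(\theta)$ is a stable matrix, or $\theta\in\partial G$, $\bar b(\theta)$ is a nonzero outer normal, and the tangential part of $\bar b$ on $\partial G$ has a stable linearization at $\theta$.

**(A4)** There is $c>0$ such that, for small $s$, each point of $\partial D$ is within $s$ of a point of $G$ whose $cs$-neighborhood misses $D$.

The second part of (A1) says that the means of $b(x,\cdot)$ over cycles of the chain have $0$ in the interior of their convex hull. Hence $U$ is Lipschitz near $\bar D$. Also $H_{pp}>0$ for all $p$, because the vanishing of an asymptotic variance depends only on the cycle means. Condition (A2) holds if $\bar D$ meets $\partial G$ only inside one flat face. By the uniqueness of collars, it also holds if $\partial G$ is smooth and not contained in $\bar D$.

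We use two results of [1, Theorems 2 and 4]. On a finite time interval, the action is lower semicontinuous. Also, the probability that the interpolated iterates lie in a closed set $\mathcal C$ is at most $\exp[-(\inf_{\mathcal C}\text{action}-o(1))/\epsilon]$. Both hold with the initial point free, since (1.1) is uniformly Lipschitz in its initial point over bounded times.

We work in the coordinates of (A2) and keep the same letters. With $Y_n$ the last coordinate of $X_n$,

$$X_{n+1}=X_n+\epsilon b(X_n,\xi_{n+1})+O(\epsilon^2)+e\,\Delta K_n,\qquad \Delta K_n\ge0,\quad Y_{n+1}\Delta K_n=0.\tag{2.2}$$

Write $t_n=n\epsilon$, $X(t_n)=X_n$ and $p=(p_z,p_y)$. Constants $c,C>0$ do not depend on $\epsilon$, and all estimates are for small $\epsilon$.

An *arc* is a smooth solution $(\phi,p)$, on a closed time interval, of the Euler–Lagrange system

$$\dot\phi=H_p(p,\phi)+\lambda e,\qquad \dot p=-H_x(p,\phi)-\kappa e,\tag{2.3}$$

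which is of one of three types in the interior of the interval:

- **(I)**, interior: $y>0$, $\lambda=\kappa=0$.
- **(S)**, sliding: $y=0$, $p_y=0$, $\lambda>0$.
- **(C)**, creeping: $y=0$, $\lambda=0$, $p_y<0$, $\kappa>0$.

On arcs of types (S) and (C), $(z,p_z)$ solves Hamilton's equations for the *reduced Hamiltonians* $H|_{p_y=y=0}$ and $\min_{p_y}H|_{y=0}$, respectively. Both have positive definite Hessians in $p_z$. On every arc, $L_G=\ell:=p\cdot\dot\phi-H(p,\phi)$. Put $\sigma^2=H_{p_yp_y}(p,\phi)$, and define

$$\alpha=a(\sigma^2\kappa^2/2)^{1/3}\ \text{ on creeping arcs},\qquad\alpha=0\ \text{ on the others}.$$

An *optimal path* is a path $\phi:(-\infty,0]\to\bar D$ of action $S$ with $\phi(-\infty)=\theta$ and $\phi(0)\in\partial D$. The action of each piece of it equals the increment of $U$. It is *regular* if it consists of finitely many arcs, with $p$ allowed to jump at the junctions. For a regular path, set $A(\phi)=\int\alpha\,dt$.

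## III. Preliminary Estimates

For a smooth $F(t,x)$, let $[F]$ denote the largest second derivative of $F$ in $(t,x)$ within the reach of one step.

**Lemma 1.** *Let $|\nabla F|$ be bounded, and let $\Gamma$ be the event that $(t_k,X_k)$ lies in a given set $\Omega$ for all $k<n$. Suppose that $F_y\le0$ where $y=0$, or else add to $\Gamma$ the requirement that no projection occurs.*

*(a) There is $C$, depending on $F$ only through the gradient bound, such that if*

$$F_t+H(\nabla F,x)+C\epsilon(1+[F])\le c(t)\quad\text{on }\Omega,\tag{3.1}$$

*then $E\big[e^{(F(t_n,X_n)-F(0,X_0))/\epsilon};\Gamma\big]\le C\exp\sum_{k<n}c(t_k)$.*

*(b) Let $F=F^0(t,x)+\epsilon f(t,\epsilon^{-2/3}y)$, where $F^0$ and $f$ have three bounded derivatives, and let $F_y\le-c<0$. Then the last term on the left of (3.1) can be replaced by $\epsilon F_{yy}\,\bar g(\nabla F,x)+O(\epsilon)$. Here $\bar g$ is smooth, and $\bar g=\frac12H_{p_yp_y}$ wherever $H_{p_y}=0$.*

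**Proof.** Put $p_k=\nabla F(t_k,X_k)$ and $Z_k=e^{F(t_k,X_k)/\epsilon}h(p_k,X_k,\xi_k)$. Write $x,p,i,j$ for $X_k,p_k,\xi_k,\xi_{k+1}$. By (2.2) and Taylor's formula,

$$\log\frac{Z_{k+1}}{Z_k}\le F_t+p\cdot b(x,j)+\log\frac{h(p,x,j)}{h(p,x,i)}+C\epsilon(1+[F]).$$

Since (2.1) is stochastic, $E_kZ_{k+1}\le e^{c(t_k)}Z_k$ on $\Omega$. This gives (a).

In (b), $s_k=\epsilon F_{yy}(t_k,X_k)$ is $O(\epsilon^{2/3})$ and changes by $O(\epsilon)$ in one step. A projection contributes $\Delta K_k(F_y/\epsilon+O(\epsilon^{-1/3}))\le0$. Expanding one order further, we can replace the error above by $s_kg(j)+O(\epsilon)$, where
$$g=\tfrac12b_y^2+b_yu,\qquad u=\partial_{p_y}\log h,$$
and $b_y$ is the last component of $b$. Let $\bar g$ be the stationary mean of $g$ under $P^{p,x}$, and solve $P^{p,x}(g+\chi)-\chi=\bar g$. The argument for (a), applied to $Z_ke^{s_k\chi(p_k,X_k,\xi_k)}$, gives the estimate.

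Differentiating the eigenvalue equation gives $P^{p,x}(b_y+u)=u+H_{p_y}$. If $H_{p_y}=0$, the asymptotic variance of $b_y$ is therefore the stationary mean of $(b_y+u)^2-u^2=2g$. Q.E.D.

For a neighborhood $N$ of $\theta$, put $N_0=N$ if $\theta$ is interior, and $N_0=N\cap\{y=0\}$ otherwise.

**Lemma 2.** *There are a neighborhood $N$ of $\theta$, a smooth function $V$ on it, and $0<c_0\le S/3$, with the following properties.*

*(a) $U=V$ on $N_0$. Each $x\in N_0$ is the end of an arc on $(-\infty,0]$, of type (I) or (S) and action $V(x)$, along which $(\phi,p)\to(\theta,0)$ exponentially.*

*(b) For every initial state and every $n$,*
$$\sum_{k<n}E[e^{V(X_k)/\epsilon};X_k\in N]\le\epsilon^{-C}(n+e^{2c_0/\epsilon}).$$

*(c) Let $\theta\in\partial G$. The probability of staying in $N\setminus N_0$ for a time $T$ is at most $e^{(C-cT)/\epsilon}$. A path in $N$ of duration $T$ has $\int L(\dot\phi,\phi)dt\ge cT-C$.*

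**Proof.** Use $H$ if $\theta$ is interior, and the reduced Hamiltonian of type (S) otherwise. By (A3), $(\theta,0)$ is a hyperbolic rest point. Its unstable subspace is $x-\theta=\Xi p$, where $\Xi>0$ solves the Lyapunov equation for the linearized drift and the covariance. The unstable manifold is Lagrangian and has zero energy. As in [14], it is thus locally the graph of $\nabla u$, where $u(\theta)=0$ and $D^2u(\theta)=\Xi^{-1}$.

Put $V=u$ in the interior case, and $V=u(z)+\Lambda y^2$ with $\Lambda$ large in the boundary case, where $H_{p_y}(0,\theta)<0$. Near $\theta$,
$$H(\nabla V,x)\le0,\qquad V\asymp|\nabla V|^2\asymp|x-\theta|^2,\qquad V_y=0\ \text{ where }y=0.$$
Choose $c_0$ so that these hold on a compact neighborhood $\{V\le3c_0\}\subset D$, and let $N=\{V<c_0\}$. Along paths in this neighborhood, $dV/dt\le L_G$. So $U\ge V$ there, and $S\ge3c_0$. The trajectories on the unstable manifold give $U\le V$ on $N_0$. This proves (a).

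For (b), take $F=V-k_0\epsilon\log(2k_0+V/\epsilon)$. Its second derivatives are bounded uniformly in $k_0$ and $\epsilon$. Also $\nabla F=(1-\gamma)\nabla V$, with $\gamma=k_0/(2k_0+V/\epsilon)\le\frac12$. Since $H(0,x)=0$, strong convexity gives
$$H(\nabla F,x)\le-c\gamma|\nabla V|^2\le-c'k_0\epsilon\qquad\text{if }V\ge2k_0\epsilon.$$
Fix $k_0$ large. Let $\tilde Z_k$ be the minimum of $e^{2c_0/\epsilon}$ and the $Z_k$ of Lemma 1, set equal to $e^{2c_0/\epsilon}$ outside $\{V\le3c_0\}$. Then
$$E_k\tilde Z_{k+1}\le\tilde Z_k-\epsilon Z_k1_N(X_k)+C.$$
Sum over $k$, and use $Z_k\ge\epsilon^Ce^{V(X_k)/\epsilon}$.

For (c), we may shrink $N$ so that $H(\beta e,x)\le-2c$ on $N$ for some $\beta>0$. Apply Lemma 1 to $F=\beta y$, and use $L(\dot\phi,\phi)\ge\beta\dot y+2c$. Q.E.D.

A *tube* about $\phi$ is a set of paths $\{\psi:|\psi-\phi|<\delta\text{ on }[-T,0]\}$.

**Lemma 3.** *(a) The optimal paths form a nonempty set which is compact for locally uniform convergence. If finitely many tubes cover it, there are $T',c>0$ such that, for $t_n\ge T'$,*
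$$P\{\tau=t_n,\ X(t_n+\cdot)\text{ lies in none of the tubes}\}\le e^{-(S+c)/\epsilon}.$$

*(b) For each optimal $\phi$ there is a bounded function $p$, of bounded variation on compact intervals, such that a.e.*
$$\dot\phi=H_p(p,\phi)+\lambda e,\qquad\lambda\ge0,\quad\lambda y=0,\qquad L_G=L(H_p(p,\phi),\phi).$$

**Proof.** *Part 1.* Paths $(-\infty,0]\to\bar D$ which end on $\partial D$ and have action at most a given number are uniformly Lipschitz. By lower semicontinuity, they form a compact set. Limits of the backward shifts of such a path solve (1.2) in $\bar D$ for all time, and so equal $\theta$. The path therefore starts from $\theta$, and has action at least $S$. This gives the first claim.

By the same compactness, there are $T',c$ such that a path $[-T',0]\to\bar D$ which ends on $\partial D$ and lies in none of the tubes has action at least $S+2c$. The upper bound of [1] gives the second claim.

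*Part 2.* Let $v=\dot\phi-\lambda e$ attain $L_G$. For a.e. $t$, $dU(\phi)/dt=L(v,\phi)$. Compare with the straight path of velocity $\gamma\dot\phi(t)$, $\gamma>0$. Since $U$ is Lipschitz,
$$\gamma L(v,\phi)\le L(\gamma v,\phi)$$
whenever $\gamma v$ is interior to the domain of $L$. By (A1), this includes all $\gamma<1$. As $H$ is strictly convex, $L$ has infinite slope at the boundary of its domain. So $v$ is interior. Differentiation at $\gamma=1$ gives $H(p,\phi)=0$ for $p=L_v(v,\phi)$, and $p$ is bounded by (A1).

Smooth variations now show that $p_z$ is Lipschitz, and that $p_y$ is uniformly Lipschitz on intervals where $y>0$. Let $q(t)$ minimize $H((p_z,\cdot),\phi)$. It is Lipschitz. Put $w=p_y-q$, which has the sign of $v_y$. The continuous function $\mu=-H((p_z,q),\phi)$ satisfies $\mu\asymp w^2$ a.e. Minimality in $\lambda$ gives $w=-q^+$ a.e. on $\{y=0\}$. Let $\mathcal E$ be the support of Lebesgue measure restricted to $\{y=0\}$. By continuity, $q^+\le C\sqrt\mu$ on $\mathcal E$.

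During an excursion from the boundary of length $l$, $\dot y$ vanishes somewhere. So $|w|$ and the variation of $w$ are at most $Cl$ there. A gap of $\mathcal E$ of length $l$ is a union of excursions, up to a null set on which we put $w=0$. Hence $\mu\le Cl^2$ in the gap, and $q^+\le Cl$ at its ends. Thus $w+q^+$ has supremum and variation at most $Cl$ in the gap, and vanishes a.e. on $\mathcal E$. Now sum over the gaps. The ends of a compact time interval add at most two incomplete gaps and excursions, on which the variation is finite. So $p_y$ has bounded variation. Q.E.D.

## IV. Upper Bounds on the Probability of Following a Path

Define
$$R(t,t')=\exp\big[(U(X(t'))-U(X(t)))/\epsilon\big],$$
and let $E_t$ denote expectation given the data up to time $t$. The first estimate requires no knowledge of the path.

**Lemma 4.** *There is $C$ such that, for fixed $s>0$ and $0\le t'-t\le s$,*
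$$E_t[R(t,t');X\in\bar D\text{ on }[t,t')]\le\exp\big[C(s^{1/3}+s^{4/3})\epsilon^{-1/3}\big].$$

**Proof.** Put $r=s^{1/3}\epsilon^{2/3}$. For $y>0$ define
$$\tilde U(z,y)=\min\{U(z,y'):(y-3r)^+\le y'\le y\}.$$
This function is uniformly Lipschitz, and nonincreasing in $y$ for $y\le3r$.

Let $x$ be a point of differentiability with $y\ne3r$, and let $x'=(z,y')$ attain the minimum. Take $v$ interior to the domain of $L(\cdot,x')$, and move $x$ with velocity $v$. Move $x'$ with velocity $v$ if $y'>0$, and with the projected velocity $(v_z,v_y^+)$ if $y'=0$. In either case $x'$ remains a competitor in the minimum for a short time. Hence $\nabla\tilde U(x)\cdot v\le L(v,x')$. Taking the supremum over $v$ gives $H(\nabla\tilde U(x),x')\le0$.

Let $\omega$ be a smooth probability density supported in the unit ball, with $\int|\nabla\omega|^2/\omega<\infty$. Set
$$W(x)=\int\tilde U\big(x+\tfrac32re-r\zeta\big)\,\omega(\zeta)\,d\zeta.$$
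Then $|W-U|\le Cr$, and $W_y\le0$ where $y=0$. Let $\rho(x)^2$ be the variance of $\nabla\tilde U$ in this average. Strong convexity gives $H(\nabla W,x)\le Cr-c\rho^2$. Differentiating the kernel gives $|D^2W|\le C\rho/r$ and $|D^3W|\le C/r^2$. Completing the square in $\rho$, we get for each $C'$

$$H(\nabla W,x)+C'\epsilon(1+[W])\le C(r+\epsilon^2/r^2).\tag{4.1}$$

Apply Lemma 1(a). Q.E.D.

For the rest of this section, $\phi$ is a regular optimal path, and $J$ is a compact interval of positive length interior to one of its arcs. Put $m=\epsilon^{3/5}$. Call a point *low* if $y=0$ when the arc is of type (S), and if $y\le m$ when it is of type (C). For type (I), every point is low.

**Lemma 5.** *Let $J=[t,t']$. There are $c,\delta>0$ such that*
$$E_t[R(t,t');\ |X-\phi|\le\delta\text{ and }X\text{ is never low on }J]$$
*is at most $e^{-c/\epsilon}$ for type (S), and at most $e^{-cm/\epsilon}$ for type (C).*

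**Proof.** No projection occurs on this event. Let $F^1(u,x)=U(\phi(u))+p(u)\cdot(x-\phi(u))$. For $|x-\phi|\le\delta$, both $F^1-U$ and $F^1_u+H(p,x)$ are $O(\delta)$.

For type (S), use $F=F^1+\beta y$ in Lemma 1. Then $F_u+H=-\beta\lambda+O(\beta^2+\delta)$. Take $\beta$ small, and then $\delta$ small.

For type (C), take $W$ from the last proof with $r=\epsilon^{2/3}$. Let $0\le\chi\le\frac12$ be a nonzero smooth function supported inside $J$. Put $\gamma=m/\sqrt\delta$ and
$$F=(1-\gamma)\,W(x-m\chi(u)e)+\gamma F^1.$$
Write $\hat p=\nabla W(x-m\chi e)$. Strong convexity gives
$$H(\nabla F,x)\le(1-\gamma)H(\hat p,x)+\gamma H(p,x)-c\gamma|\hat p-p|^2.$$
Using (4.1) at $x-m\chi e$, we bound the left side of (3.1) by
$$m\big(\chi H_y(p,\phi)-\dot\chi p_y\big)+Cm|\hat p-p|-c\gamma|\hat p-p|^2+C\gamma\delta+C\epsilon^{2/3}.$$
The three middle terms sum to at most $Cm\sqrt\delta$. By (2.3), the first term integrates to $-m\int\chi\kappa<0$. At the ends of $J$, $F-U=O(\epsilon^{2/3}+m\sqrt\delta)$. Since $\epsilon^{2/3}=o(m)$, the result follows for small $\delta$. Q.E.D.

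**Lemma 6.** *Given $\eta>0$, there is $s_0>0$ with the following property. For each $[s,s']\subset J$ with $0<s'-s\le s_0$, there is $\delta_1>0$ such that, if $|t-s|\le\delta_1$ and $|t'-s'|\le\delta_1$,*
$$E_t[R(t,t');\ X(t),X(t')\text{ low},\ |X-\phi|\le\delta_1\text{ on }[t,t']]\le\exp\Big[-\epsilon^{-1/3}\int_s^{s'}(\alpha-\eta)\Big].$$

**Proof.** *Part 1.* Let $x=X(t)$. At the price of a factor $O(\epsilon^{-d})$, we may require $X(t')$ to lie within $\epsilon$ of a given low point $x'$.

Over a short time, the end point of a trajectory of the (reduced) Hamiltonian has an invertible derivative with respect to the initial momentum. By the inverse function theorem, there is an arc $(\psi,p)$ on $[t,t']$, of the same type as $\phi$, joining $x$ to $x'$. For types (S) and (C), it joins their projections on $\{y=0\}$. It is as close as we wish to the optimal arc when $\delta_1$ is small. Below, $p,\ell,\lambda,\kappa,\sigma$ refer to $\psi$.

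Put $w=x-\psi(u)$ and $k=B(u-t)$, and use the test function
$$F(u,x)=\int_t^u\ell+p(u)\cdot w-k|w|^2+\Phi(u,y).$$
We will choose $B$ first, and then $s_0$ and $\delta_1$ so that $k\le1$. For type (I), take $\Phi=0$. By (2.3) and Taylor's formula,

$$\begin{aligned}F_u+H(\nabla F,x)={}&\Phi_u-\kappa y+\lambda(2ky-\Phi_y)+\tfrac12\sigma^2\Phi_y^2-B|w|^2\\&+O(|w|^2+|w||\Phi_y|+|\Phi_y|^3),\end{aligned}\tag{4.2}$$

with a constant independent of $B$. For type (I), this is nonpositive when $B$ is large. For type (S), take $\Phi=\Lambda y^2$ with $2\Lambda\lambda\ge|\kappa|+2\lambda$. Then $F_y=0$ where $y=0$, and (4.2) is again nonpositive for large $B$. In both cases Lemma 1(a) applies with $c(u)=O(\epsilon)$.

*Part 2.* For type (C), fix $\eta'>0$. The logarithmic derivative $v$ of $\mathrm{Ai}(\zeta-a+\eta')$ is smooth on $[0,\infty)$. It satisfies $v'+v^2=\zeta-a+\eta'$, and is $O(\sqrt\zeta)$ at infinity. Let $f'=\chi v$, where $\chi$ falls from $1$ to $0$ on $[\zeta_0,2\zeta_0]$ with $|\chi'|\le C/\zeta_0$. For large $\zeta_0$,
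$$f''+f'^2-\zeta\le-a+2\eta'\qquad(\zeta\ge0).$$

Take $\Phi=\epsilon f(y/(l\epsilon^{2/3}))$, where $l=(\sigma^2/2\kappa)^{1/3}$. Then $\sigma^2/2l^2=\kappa l=\alpha/a$ and $\Phi_u=O(\epsilon)$. Since $p_y<0$, Lemma 1(b) applies, and $\bar g$ is within $\eta'/\sup|f''|$ of $\sigma^2/2$ for small $\delta_1$. The cross term in (4.2) is at most $\eta'\epsilon^{2/3}+C_{\eta'}|w|^2$. For large $B$, therefore,
$$F_u+H+\epsilon F_{yy}\bar g\le\epsilon^{2/3}\big[\kappa l\,(f''+f'^2-\zeta)+C\eta'\big]\le-\epsilon^{2/3}(\alpha-C\eta').$$

*Part 3.* It remains to show that the increment of $F$ is at least $U(x')-U(x)-o(\epsilon^{2/3})$. For types (I) and (S), this follows from $\int\ell\ge U(x')-U(x)$.

For type (C), the increment is $\int\ell+p_y(t')y'-p_y(t)y+O(\epsilon)$, where $y,y'\le m$ are the heights of $x,x'$. Lift $\psi$ linearly to these heights over intervals of length $\sqrt m$ at its two ends. The new path joins $x$ to $x'$. Since $L_v=p$ along $\psi$, its action is at most
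$$\int\ell+p_y(t')y'-p_y(t)y+O(m^{3/2}).$$
As $m^{3/2}=\epsilon^{9/10}$, the lemma follows for small $\eta'$ and $\delta_1$. Q.E.D.

## V. Lower Bounds on the Probability of Following a Path

Fix a large constant $C_1$. We say that the passage from $x$ to $x'$ *costs at most* $c(\epsilon)$ if, from every state with $|X_0-x|\le C_1\epsilon$, the process comes within $C_1\epsilon$ of $x'$ in time $O(\log1/\epsilon)$ with probability at least $e^{-c(\epsilon)/\epsilon}$. By the strong Markov property, costs add.

**Lemma 7.** *(a) A passage between nearby points $x,x'$ near $\bar D$ costs at most $C(|x-x'|+\epsilon)$.*

*The passage between the ends of a path of duration $t$ and action $I$ costs at most:*

*(b) $I+Ct^{1/3}\epsilon^{2/3}$, for a fixed piece of an optimal path $\phi$ within $[-T,0]$, where $C$ depends only on $\phi$ and $T$;*

*(c) $I+O(\epsilon^{7/10})$, for an arc of type (I) or (S) in $\bar D$ with $c\le t\le C\log1/\epsilon$, on which $p$ is bounded and $y\ge c$ or $\lambda\ge c$, respectively;*

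*(d) $I+\epsilon^{2/3}(\int\alpha+o(1))$, for a compact piece interior to a creeping arc in $\bar D$.*

**Proof.** *Part 1.* By (A1), for each unit vector $u$ and each state of the chain, there is a possible noise sequence of bounded length with $\sum u\cdot b(x,\xi_k)\ge1$. Take $u$ to point toward $x'$. Projection does not increase the distance to $x'$. So each such sequence reduces the distance by $\epsilon/2$ as long as it exceeds $C_1\epsilon$. This proves (a).

*Part 2.* Let $(\phi,p)$ be the path and its momentum, and put $p_k=p(t_k)$. Under a new measure $Q$, let $\xi_{k+1}$ be drawn from the kernel $P^{p_k,X_k}$. Define
$$M_n=\epsilon\sum_{k<n}\big[b(X_k,\xi_{k+1})-H_p(p_k,X_k)\big].$$
The eigenvector factors in (2.1) telescope, up to the variation of $(p_k,X_k)$. Thus

$$\epsilon\log\frac{dQ}{dP}=\epsilon\sum_k\big[p_k\cdot b(X_k,\xi_{k+1})-H(p_k,X_k)\big]+O(\epsilon(1+t)).\tag{5.1}$$

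On an arc, (2.2), (2.3) and summation by parts turn the right side into

$$I+\big[p\cdot(X-\phi)\big]_0^t+\int\kappa Y-\sum p_y\Delta K+O\Big(\int|X-\phi|^2+\epsilon(1+t)\Big).\tag{5.2}$$

Consider a block of duration $\Delta$, with $\epsilon\ll\Delta\ll1$. The parameters $(p_k,X_k)$ have bounded variation on it. So the Poisson equation for (2.1) writes the increment of $M$ as a martingale with steps $O(\epsilon)$, plus $O(\epsilon)$. A second use of the Poisson equation shows that its bracket is $\epsilon^2\sum H_{pp}(p_k,X_k)+O(\epsilon^2)$.

By Helly's theorem and the martingale central limit theorem, the increments of $M$, rescaled by $\Delta$ in time and $\sqrt{\epsilon\Delta}$ in space, converge along subsequences to nondegenerate Gaussian martingales. This holds for arbitrary states at the start of the block. Hence the rescaled increments stay in any fixed neighborhood of a line of bounded slope with conditional probability at least some $c>0$.

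*Part 3.* For (b), take $p$ from Lemma 3, and let $r=t^{1/3}\epsilon^{2/3}$. Use blocks of duration about $r^2/\epsilon$. Require $|M|\le r$ in each block and $|M|\le r/2$ at its end. The whole event has $Q$-probability at least $\exp(-Ct\epsilon/r^2)$.

Reflection at a hyperplane is Lipschitz in the supremum norm, so Gronwall's inequality gives $|X-\phi|\le Cr$ on this event. Since $p$ has bounded variation, $\sum p_k\cdot(M_{k+1}-M_k)=O(r)$. So (5.1) equals $I+O(r)$. Finish with (a).

*Part 4.* For (c), use $O(t\epsilon^{-1/5})$ blocks with durations $\Delta_i\in[\epsilon^{2/5},\epsilon^{1/5}]$, such that $\Delta_{i+1}\ge\Delta_i/4$ and the last is $O(\epsilon^{2/5})$. Put $r_i=\sqrt{\epsilon\Delta_i}$.

For type (I), suppose that $|X-\phi|\le r_i$ at the start of a block. With conditional probability at least $c$, it stays below $2r_i$ and ends below $r_i/2\le r_{i+1}$. Indeed, the difference of the drifts contributes only $o(r_i)$.

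For type (S), the same holds for the tangential coordinates, while the normal drift is at most $-2c$. By Azuma's inequality, with probability $1-o(1)$, every unprojected normal increment over a time $s$ in the block is at most $\epsilon^{9/10}-cs$. Then $Y$, starting below $\epsilon^{9/10}$, stays below $2\epsilon^{9/10}$ and ends below $\epsilon^{9/10}$.

In both cases we obtain an event of $Q$-probability at least $\exp(-Ct\epsilon^{-1/5})$. On it, $p_y\Delta K=0$, the final error is $O(\epsilon^{7/10})$, and (5.2) is $I+O(\epsilon^{7/10})$. Finish with (a).

*Part 5.* For (d), fix $\delta>0$ and let $\mathcal B=\{|z|\le\delta,\ \delta\le y\le2\delta\}$. Let $B$ be a Brownian motion with covariance $H_{pp}(p,\phi)$, frozen at a point of the piece. We claim that for large $s$, and then large $s'$, uniformly over the piece and over $B_0\in\mathcal B$,

$$E\Big[e^{-\kappa\int_0^sB^y};\ B^y>0\text{ and }|B|<s'\text{ on }[0,s],\ B_s\in\operatorname{int}\mathcal B\Big]>e^{-s(\alpha+\delta)}.\tag{5.3}$$

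The operator $-\frac12\sigma^2\partial_y^2+\kappa y$ on $(0,\infty)$, with a Dirichlet condition, has lowest eigenvalue $\alpha$ and positive ground state $\mathrm{Ai}(y/l-a)$. The Feynman–Kac formula therefore gives a factor at least $c_\delta e^{-s\alpha}$ for $B^y$. The tangential part is a multiple of $B^y$ plus an independent Brownian motion. Its terminal condition contributes a factor at least $c_\delta s^{-(d-1)/2}$. This proves (5.3).

Use (a) to move into $\phi+\epsilon^{2/3}\mathcal B$. Take blocks of duration asymptotic to $s\epsilon^{1/3}$, and impose the event in (5.3) on $\epsilon^{-2/3}(X-\phi)$ in each block. No projection occurs, and the weight $\exp(-\epsilon^{-1}\int\kappa Y)$ scales to the weight in (5.3). By Part 2 and the portmanteau theorem, the bound (5.3) holds for each block. Multiply these bounds, use (5.2), and finish with (a). The cost is at most $I+\epsilon^{2/3}(\int\alpha+C\delta)$. Q.E.D.

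## VI. The Escape Time

Let $X_0=x$, where the mean path from $x$ stays in $D$. The initial state of the chain is arbitrary.

**Theorem 1.** *Under (A1)–(A4), $\ \log E_x\tau=S/\epsilon+O(\epsilon^{-1/3})$.*

**Theorem 2.** *Assume (A1)–(A4), and suppose that every optimal path is regular. Let $A$ be the infimum of $A(\phi)$ over the optimal paths. Then*
$$\epsilon^{1/3}\big(\log E_x\tau-S/\epsilon\big)\to A,$$
*and $\epsilon^{1/3}(\log\tau-S/\epsilon)\to A$ in probability.*

**Proof of Theorems 1 and 2.** *Part 1: upper bounds on $\tau$.* Fix an optimal $\phi$. By Lemma 2(c), $\phi(-T)\in N_0$ for arbitrarily large $T$. For the same reason, the first arc of a regular $\phi$ is of type (I) if $\theta$ is interior, and of type (S) otherwise.

Start anywhere in $D$. By convergence to the mean path and Lemma 2(c), the process reaches a point of $N_0$ close to $\theta$ in bounded time, with probability at least $\frac12$. The mean path from there is an arc with $p=0$ and zero action, which converges exponentially to $\theta$. Apply Lemma 7(a),(c) to this arc and to the arc of Lemma 2(a), each for a time $C\log1/\epsilon$. The passage to $\phi(-T)$ then costs at most $U(\phi(-T))+O(\epsilon^{7/10})$.

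By Lemma 7(b), the passage along $\phi$ on $[-T,0]$ costs at most its action plus $C\epsilon^{2/3}$. If $\phi$ is regular, use Lemma 7(b) only on intervals of length $s$ around the junctions and at $0$, and use (c) and (d) elsewhere. The excess over the action is then at most $\epsilon^{2/3}(A(\phi)+Cs^{1/3})$. By (A4) and Lemma 7(a), leaving $D$ from $\phi(0)$ costs $O(\epsilon)$.

Thus, from every state, escape occurs in time $O(\log1/\epsilon)$ with probability at least $\exp(-S/\epsilon-A'\epsilon^{-1/3})$. Here $A'$ is some constant in Theorem 1, and is any number greater than $A$ in Theorem 2. Repeated trials give the upper bounds on $E_x\tau$. Markov's inequality gives the upper bound in probability.

*Part 2: reduction of the lower bounds.* Put $v_k=E[e^{V(X_k)/\epsilon};X_k\in N]$. We will find a tube about each optimal $\phi$ such that, for $t_n\ge T$,

$$\begin{aligned}&P\{\tau=t_n,\ X(t_n+\cdot)\text{ is in the tube}\}\\&\qquad\le e^{-(S+1)/\epsilon}+\epsilon^{-C}e^{-S/\epsilon-A''\epsilon^{-1/3}}\sum_{n-T/\epsilon\le k<n}v_k.\end{aligned}\tag{6.1}$$

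Here $A''$ is some real number in Theorem 1, and is any number less than $A$ in Theorem 2.

This suffices. Take a finite subcover and the least of the corresponding $A''$. Lemmas 2(b) and 3(a) give
$$P\{T'\le\tau\le t_n\}\le\epsilon^{-C}(n+e^{2c_0/\epsilon})\,e^{-S/\epsilon-A''\epsilon^{-1/3}}.$$
For $\log n=S/\epsilon+(A''-\eta)\epsilon^{-1/3}$, $\eta>0$, the right side tends to $0$. Also $P\{\tau<T'\}\to0$, because the mean path stays in $D$. The lower bounds follow, in probability and hence in mean.

*Part 3: proof of (6.1) for Theorem 1.* Since $U\ge S$ outside $D$, on the event $\{\tau=t_n\}$ we have

$$1\le e^{-S/\epsilon}\,e^{U(X_k)/\epsilon}\,R(t_k,t_n)\qquad(k<n).\tag{6.2}$$

Choose the tube so that its paths lie in $N$ during a long initial interval. By Lemma 2(c), some $X_k$ in that interval belongs to $N_0$, except with probability at most $e^{-(S+1)/\epsilon}$. There $U(X_k)=V(X_k)$. Apply Lemma 4 in (6.2), and sum over $k$.

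*Part 4: proof of (6.1) for Theorem 2.* Choose $T$ so that $[-T,-T+2]$ is interior to the first arc and $\phi\in N$ on it. From $[-T+1,0]$, remove gaps of small length $s$ around the junctions and at $0$. Given $\eta$, divide the remainder into finitely many intervals to which Lemma 6 applies. Around their end points, place disjoint windows whose widths are less than $s$ and less than each $\delta_1$ of that lemma. Finally, take the radius $\delta$ of the tube small enough for Lemma 6, and for Lemma 5 in every window.

Suppose first that $X$ is low at some time in each window. There are at most $\epsilon^{-C}$ choices of these times. For each choice, use (6.2) at the first of them, where $U=V$, and split $R$ at the others. Apply Lemma 6 between consecutive times on the same arc, and Lemma 4 across the gaps. By successive conditioning, the expected product is at most
$$\exp\big[-\epsilon^{-1/3}\big(A(\phi)-\eta T-Cs^{1/3}\big)\big].$$
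The number of gaps depends only on $\phi$, so $C$ is independent of $s$ and $\eta$. For small $s$ and $\eta$, this is the required bound.

Suppose next that $X$ is low in the first window but never low in some other window. Use Lemma 5 in that window, and Lemma 4 before and after it. The expected product is at most $\exp(C\epsilon^{-1/3}-c\epsilon^{-2/5})$, which is smaller.

Finally, suppose that $X$ is never low in the first window, which must then be of type (S). Use (6.2) at the start of that window, where $U\le V+C\delta$. Lemmas 4 and 5 give the factor $\exp[(C\delta-c)/\epsilon+C\epsilon^{-1/3}]$. This is again smaller, once $\delta$ is small. So (6.1) holds. Q.E.D.

## VII. An Example and Remarks

**7.1. Estimating a constrained mean.** Let $G=[-1,1]\times[0,1]$ and $b(x,\xi)=\xi-x$. Then (1.1) is projected stochastic gradient descent for $\frac12E|x-\xi|^2$. Let the $\xi_n$ be independent copies of $(\eta_1,\ \eta_1+\eta_2-\nu)$, where $\eta_1,\eta_2$ are independent fair signs and $\nu>0$. The stable point $\theta=0$ lies on the boundary.

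**Theorem 3.** *For each sufficiently small $\nu>0$ there is $z_1>0$ such that, for $D=\{x\in G:|x|<\frac14,\ z-y<z_1\}$,*
$$\log E_\theta\tau=S/\epsilon+(A+o(1))\,\epsilon^{-1/3},\qquad A=a\,(\nu/2)^{2/3}(\log3)\,(1+O(\nu^2))>0.$$
*In particular, $e^{-S/\epsilon}E_\theta\tau$ grows faster than every power of $1/\epsilon$.*

**Proof.** Conditions (A1)–(A4) hold for small $\nu$. We have $H(p,x)=\Psi(p)-p\cdot x$, where
$$\Psi(p)=\log\cosh(p_z+p_y)+\log\cosh p_y-\nu p_y.$$
For $t\le0$, let $p_z=3e^t\operatorname{artanh}\nu$. Let $p_y=0$ for $t\le-\log3$, and afterwards define $p_y\le0$ by
$$\tanh(p_z+p_y)+\tanh p_y=\nu.$$
Set $\phi=(z,0)$, with $z(t)=\int_{-\infty}^te^{u-t}\Psi_{p_z}(p(u))\,du$, and let $z_1=z(0)$.

Then (2.3) holds. Up to time $-\log3$ the path slides, with $\lambda=\nu-\tanh p_z$ and $\kappa=0$. After that it creeps, since implicit differentiation gives
$$p_y=\tfrac12(\nu-p_z)+O(\nu^3),\qquad\kappa=p_y-\dot p_y=\tfrac\nu2+O(\nu^3),\qquad\sigma^2=2+O(\nu^2).$$
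So $A(\phi)$ has the stated value. It remains to show that $\phi$ is the only optimal path.

The action of $\phi$ is $O(\nu^2)$. Since $H(x/2,x)\le0$ and $x\cdot e=0$ where $y=0$, reaching the circle $|x|=\frac14$ requires action at least $1/64$. So an optimal path $\psi$ ends on the line $z-y=z_1$. Write $\dot\psi=v+\tilde\lambda e$, where $v$ attains $L_G$. Then
$$L(v,\psi)\ge p\cdot v-H(p,\psi)=\frac d{dt}(p\cdot\psi)-\Psi(p)+\kappa\psi_y-\tilde\lambda p_y.$$
The last two terms are nonnegative. Also $p(0)\cdot\psi(0)\ge p_z(0)z_1$, because $p_z(0)+p_y(0)>0$. All of these are equalities for $\phi$, so $\phi$ is optimal.

Equality for $\psi$ forces $v=\nabla\Psi(p)-\psi$ a.e. The resulting projected equation is a strict contraction, so its only bounded solution on $(-\infty,0]$ is $\phi$. Theorem 2 applies. Q.E.D.

**7.2. Comparing algorithms.** Two algorithms covered by Theorem 2 can be compared beyond (1.3). If they have the same $S$ and constants $A_1$ and $A_2$, the ratio of their mean escape times is $\exp[(A_1-A_2+o(1))\epsilon^{-1/3}]$. Travel along the boundary does not by itself make $A$ positive, since sliding contributes nothing.

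**7.3. Cases not covered.** We have not shown that regularity of the optimal paths is generic. It fails, for example, if $\lambda$ and $p_y$ vanish together on a boundary interval. Theorem 1 still applies there, but we do not identify the second term. Escape along an edge of $G$ is excluded by (A2).
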